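# Sharp bounds on the size and prediction error of the lasso model chosen by the constrained minimum criterion

Claude

*Autonomous unpublished manuscript*

**Abstract:** The constrained minimum criterion chooses the smallest lasso model inside a confidence ellipsoid. We ask how many variables it can save, and how much in-sample prediction accuracy it can lose, relative to the best-predicting fit on the lasso path. We allow any fixed design of full rank, with normal errors, $p\to\infty$ and $n-p\to\infty$. We assume that the best prediction error, in units of the error variance, is of larger order than $\sqrt p+p/\sqrt{n-p}$. If the best-predicting fit retains all active variables, then asymptotically the criterion keeps at least half as many variables and has at most twice the error. Neither constant can be improved, even for orthogonal designs. Under the same conditions, stopping where the path enters the ellipsoid can give twice as many variables and four times the error, and no more. When the best-predicting fit misses active variables, we give a sharp bound in terms of the omitted signal.

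**MSC 2010 subject classifications:** Primary 62J07; secondary 62J05.

**Keywords:** Constrained minimum criterion; Discrepancy principle; Lasso; Oracle inequality.

## 1 Introduction

Suppose the data follow the normal linear model
$$y=\beta_0\mathbf 1+X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I),$$
where $X=[x_1,\dots,x_p]$ is a fixed $n\times p$ matrix of rank $p$ with centred columns, and $n>q=p+1$. The variables with $\beta_j\ne0$ are called active, and $p^*$ denotes their number. For $\lambda\ge0$, the lasso estimator $b_\lambda$ of Tibshirani (1996) minimizes
$$\tfrac12\|y-\bar y\mathbf 1-Xb\|^2+\lambda\|b\|_1 .$$
It vanishes for $\lambda\ge\lambda_{\max}=\|X^Ty\|_\infty$. Its model size and its prediction error are
$$K_\lambda=\|b_\lambda\|_0,\qquad L_\lambda=\|X(b_\lambda-\beta)\|^2/\sigma^2 .$$

Let $\hat\beta$ and $\hat\sigma^2$ be the least squares estimator and the residual mean square of the full model. Fix $\gamma\in(0,1)$. We call $\lambda$ *admissible* if
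$$\|X(b_\lambda-\hat\beta)\|^2\le\kappa\hat\sigma^2,\qquad \kappa=qF_{\gamma,q,n-q},$$
that is, if the lasso fit lies in the $100\gamma\%$ confidence ellipsoid. We compare three choices of $\lambda\in[0,\lambda_{\max}]$.

* The *constrained minimum criterion* (CMC) of Tsao (2019) takes an admissible $\lambda_c$ with the smallest $K_\lambda$.
* The *discrepancy principle* [Morozov (1966)] takes the largest admissible value $\lambda_d$.
* The *oracle* takes a value $\lambda_o$ with the smallest $L_\lambda$. It represents ideal tuning for prediction.

We use the exact path, allow ties to be broken in any way, and write $K_c$ for $K_{\lambda_c}$, $L_o$ for $L_{\lambda_o}$, and so on.

Tsao (2019) proposed the CMC because tuning the lasso for prediction admits many inactive variables. In his simulations the CMC gave much smaller models than cross-validation, with more bias. He also noted that $\lambda_c$ and $\lambda_d$ usually give the same model. This raises a question: how much parsimony can the CMC buy, and at what price in prediction?

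The answer does not involve the design. Suppose that $p\to\infty$, $n-p\to\infty$, the oracle retains all active variables, and $L_o$ is of larger order than $\sqrt p+p/\sqrt{n-p}$. We show that, up to terms that vanish in probability,
$$\frac12\le\frac{K_c}{K_o}\le1,\qquad 1\le\frac{L_c}{L_o}\le2\,\frac{K_c}{K_o}. \tag{1}$$
Thus the CMC can at best halve the model and at worst double the error. When it does halve the model, it loses nothing in prediction to first order. For the discrepancy principle the corresponding sharp bounds are $K_d/K_o\le2$ and $L_d/L_o\le4$. Searching all admissible models for the smallest, which is the distinctive step of the CMC, therefore halves the worst case of both ratios.

We briefly review related work. The theory in Tsao (2019, 2021) concerns consistency for fixed $p$. Candès, Romberg and Tao (2006) bound the error of residual-constrained $l_1$ minimization by a multiple of the noise norm under restricted isometry. For Gaussian random designs, the size and error of the lasso have been characterized precisely [Miolane and Montanari (2021), Celentano, Montanari and Wei (2023), Zhu and Jiang (2027)]. Chetverikov, Liao and Chernozhukov (2021) bound the size of a lasso model through its prediction error, up to logarithmic factors. We know of no earlier comparison such as (1).

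Two of our ingredients have close precedents. First, for fixed $\lambda$ the size $K_\lambda$ is an unbiased estimator of the degrees of freedom [Zou, Hastie and Tibshirani (2007)], and Bellec and Zhang (2021) found the variance of the error in this Stein identity. Second, when a normal vector is projected onto a polyhedral cone, its squared length is close to the dimension of the face it reaches [Amelunxen et al. (2014), McCoy and Tropp (2014)]. Oymak and Hassibi (2016) relate optimal tuning at low noise to such a projection. The relation $K_o\approx L_o$ below is a pathwise form of these facts, and the scaling argument in Lemma 2.1 is modelled on the conic Steiner formula.

Section 2 proves (1), extends it to oracles that miss active variables, and shows that the bounds are sharp. Section 3 discusses consequences and limitations.

## 2 Comparing the constrained minimum criterion with the oracle

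Throughout, $p\to\infty$ and $n-p\to\infty$ with $\gamma$ fixed, while $X$, $\beta$ and $\sigma$ may vary arbitrarily with $n$. Put
$$\tau=\sqrt p+p/\sqrt{n-q}.$$
For a positive random variable $R$, we write $O_p(R)$ for a term whose ratio to $R$ is bounded in probability, and similarly for $o_p(R)$.

### 2.1 Model size and prediction error along the lasso path

Rescale so that $\sigma=1$, and identify the column space of $X$ with $\mathbb R^p$. The projection of $y$ onto this space is $z=\mu+\xi$, where $\mu=X\beta$ and $\xi\sim N(0,I_p)$. Define
$$\hat\mu_\lambda=Xb_\lambda,\quad f_\lambda=\hat\mu_\lambda-\mu,\quad r_\lambda=z-\hat\mu_\lambda,\quad Q_\lambda=\|r_\lambda\|^2,\quad S_\lambda=\langle\xi,f_\lambda\rangle .$$
Let $\rho=\kappa\hat\sigma^2$ and $\Delta=\rho-\|\xi\|^2$. Then $\lambda$ is admissible exactly when $Q_\lambda\le\rho$, and
$$Q_\lambda-\rho=L_\lambda-2S_\lambda-\Delta. \tag{2}$$
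Since $\chi^2_m/m=1+O_p(m^{-1/2})$, we have $\rho=p+O_p(\tau)$ and $\Delta=O_p(\tau)$.

The lasso path is continuous and has finitely many linear pieces [Efron et al. (2004)]. It is characterized by the condition $X^Tr_\lambda\in\lambda\,\partial\|b_\lambda\|_1$. If $b_\lambda$ has support $A$ and signs $s$, this condition gives
$$\hat\mu_\lambda=P_Az-\lambda v,\qquad Q_\lambda=\|(I-P_A)z\|^2+\lambda^2\|v\|^2, \tag{3}$$
where $P_A$ is the projection onto the span of $X_A$ and $v=X_A(X_A^TX_A)^{-1}s$. Hence $Q_\lambda$ increases strictly from $0$ to $\|z\|^2$ on $[0,\lambda_{\max}]$. For $\lambda<\lambda'$ the same condition gives
$$\langle r_\lambda,r_{\lambda'}-r_\lambda\rangle=\langle X^Tr_\lambda,b_\lambda-b_{\lambda'}\rangle\ge\lambda(\|b_\lambda\|_1-\|b_{\lambda'}\|_1)\ge0,$$
and therefore
$$\|f_\lambda-f_{\lambda'}\|^2\le|Q_\lambda-Q_{\lambda'}|. \tag{4}$$

The CMC minimizes $K_\lambda$, so we need the Stein relation $K_\lambda\approx S_\lambda$ for all $\lambda$ at once. A crude remainder suffices, because $\Delta$ is already of order $\tau$.

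**Lemma 2.1** *There is an absolute constant $C$ such that, with probability tending to one,*
$$|K_\lambda-S_\lambda|\le C\{p^{1/4}(K_\lambda+L_\lambda)^{1/2}+p^{1/2}\}\quad\text{whenever }Q_\lambda\le5p. \tag{5}$$

**Proof.** Fix $c>0$. Let $\hat\mu(z)$ be the fit on the path with $Q=\min(c,\|z\|^2)$, and let $f,K,L,S$ refer to this fit. For $u>-1$ put $T_u(z)=z+u\hat\mu(z)$.

The optimality condition is preserved when $b$ is multiplied by $1+u$ while $r$ and $\lambda$ are held fixed. Thus $\hat\mu(T_uz)=(1+u)\hat\mu(z)$. It follows that $T_u$ is a bijection of the set $\mathcal Z$ of points $z$ with given support and signs $(A,s)$. Its inverse is $T_{u'}$, where $(1+u)(1+u')=1$.

If $A$ is empty, $T_u$ is the identity on $\mathcal Z$. Otherwise (3) shows that $(I-P_A)z$ determines $\lambda$ on $\mathcal Z$. The map $T_u$ fixes this component and dilates $P_Az$ by the factor $1+u$ about $\lambda v$. By Fubini's theorem,
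$$\int_{\mathcal Z}(1+u)^{|A|}g(T_uz)\,dz=\int_{\mathcal Z}g(z)\,dz$$
for every density $g$. Take $g$ to be the $N((1+u)\mu,I_p)$ density and sum over $(A,s)$. Since $T_uz-(1+u)\mu=\xi+uf$, we obtain
$$E\left[(1+u)^K\exp(-uS-u^2L/2)\right]=1. \tag{6}$$

Let $\eta=e^{-\sqrt p}$. Apply Markov's inequality to (6) for the levels $c=i\eta^2$, $1\le i\le\lceil5p/\eta^2\rceil$, and for $u=\pm1/j$, $2\le j\le p$. Using $\log(1+u)\ge u-u^2$, we find that
$$|K-S|\le(K+L)/j+3j\sqrt p$$
for all these $c$ and $j$, except with probability at most $12p^2e^{-\sqrt p}$. When $\|\xi\|^2\le2p$ we have $K+L\le17p$. For large $p$ we may then take $j=\max\{2,\lceil p^{-1/4}(K+L)^{1/2}\rceil\}$, which proves (5) at these levels.

By (4), every fit with $Q_\lambda\le5p$ is within distance $\eta$ of the fit at one of the levels. The values of $S$ and $L$ at the two fits differ by $o(1)$. It remains to show that their sizes differ by at most $J=\lceil2\sqrt p\rceil$.

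Suppose two fits within distance $\eta$ have supports $A$ and $A'$ with $|A|>|A'|+J$. Let $s$ and $v$ belong to the first fit, and define
$$V=\operatorname{span}(X_A)\cap\operatorname{span}(X_{A'})^\perp\cap v^\perp .$$
Then $\dim V\ge J$. By (3), the projections of the two fits onto $V$ are $P_Vz$ and $0$, so $\|P_Vz\|\le\eta$. For a fixed triple $(A,s,A')$ this event has probability at most $\eta^J\le e^{-2p}$. There are at most $6^p$ triples, and $6^pe^{-2p}\to0$. ∎

With probability tending to one, (5) covers every admissible $\lambda$. It also covers a neighbourhood of $\lambda_o$, because comparison with least squares gives $L_o\le\|\xi\|^2$ and hence $Q_o\le4\|\xi\|^2$.

**Lemma 2.2** *For every sequence of designs and parameter vectors,*
$$L_c\le2K_c+O_p(\tau+\sqrt{\tau K_c}), \tag{7}$$
$$2K_c\le2K_d\le L_d+O_p(\tau+\sqrt{\tau L_d}), \tag{8}$$
$$L_d\le2L_o+2|L_o-2S_o-\Delta|. \tag{9}$$

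**Proof.** By (2), $L_c\le2S_c+\Delta$. Insert (5) and use $\sqrt{\tau x}\le\delta x+\tau/\delta$ with a small $\delta$ to get $L_c=O_p(K_c+\tau)$. Substituting this back into (5) gives (7).

Next, $Q_d=\min(\rho,\|z\|^2)$. So either $K_d=0$, or $2S_d=L_d-\Delta$ by (2). The same argument then gives (8).

Finally, $|Q_d-Q_o|\le|\rho-Q_o|$, and (9) follows from (2) and (4). ∎

The next lemma is the first order condition for the oracle. Write $A_o$ for the support of the oracle, and put $g_A=(I-P_A)\mu$.

**Lemma 2.3** *If $\lambda_o=0$, then $S_o=L_o$. If $\lambda_o>0$, let $A_-$ and $A_+$ be the supports immediately to the left and right of $\lambda_o$. Both contain $A_o$, and*
$$-\|g_{A_-}\|^2-\langle g_{A_-},\xi\rangle\le S_o-L_o\le-\langle g_{A_+},\xi\rangle. \tag{10}$$
*In particular, $S_o=L_o$ whenever $A_o$ contains all active variables.*

**Proof.** We have $S_o-L_o=\langle f_o,r_o\rangle$, which vanishes if $\lambda_o=0$. Let $\lambda_o>0$. By continuity, $A_\pm\supseteq A_o$, and (3) holds at $\lambda_o$ with the support and signs of either adjacent piece. For $A=A_\pm$ the corresponding one-sided derivative of $L_\lambda$ is
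$$-2\langle f_o,v\rangle=-2\langle f_o,P_Ar_o\rangle/\lambda_o .$$
Minimality gives $\langle f_o,P_{A_+}r_o\rangle\le0\le\langle f_o,P_{A_-}r_o\rangle$. Also $(I-P_A)f_o=-g_A$ and $(I-P_A)r_o=(I-P_A)z$, so
$$\langle f_o,r_o\rangle=\langle f_o,P_Ar_o\rangle-\|g_A\|^2-\langle g_A,\xi\rangle .$$
This proves (10). If $A_o$ contains all active variables, then $g_{A_\pm}=0$. ∎

### 2.2 The case where the oracle retains the active variables

We use the following two conditions:
$$P(A_o\text{ contains all active variables})\to1, \tag{11}$$
$$L_o/\tau\to\infty\quad\text{in probability}. \tag{12}$$
Condition (11) describes the situation for which the CMC was designed, in which tuning for prediction errs by including too much. Omitting $x_j$ forces $L_\lambda\ge\beta_j^2/\operatorname{Var}(\hat\beta_j)$. So (11) holds, for example, if with probability tending to one this ratio exceeds $L_o$ for every active variable.

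**Theorem 2.1** *Suppose (11) holds, and let $R=\tau+\sqrt{\tau L_o}$. Then*
$$K_o=L_o+O_p(R). \tag{13}$$
*The CMC satisfies*
$$\tfrac12K_o-O_p(R)\le K_c\le K_o+O_p(\tau), \tag{14}$$
$$L_o\le L_c\le2K_c+O_p(R)\le2L_o+O_p(R), \tag{15}$$
*and the discrepancy principle satisfies*
$$K_d\le2K_o+O_p(R),\qquad L_d\le4L_o+O_p(\tau). \tag{16}$$

**Proof.** We work on the event in (11), where $S_o=L_o$ by Lemma 2.3. Then (5) gives first $K_o=O_p(L_o+\tau)$ and then (13). By (9), $L_d\le4L_o+2|\Delta|$. Together with (8) and (13), this proves (16).

By (2), $\lambda_o$ is admissible if $L_o\ge-\Delta$, and in that case $K_c\le K_o$ by the definition of the CMC. Otherwise $L_o<|\Delta|$, so $L_d\le6|\Delta|$ and $K_c=O_p(\tau)$ by (8). This proves the upper bound in (14).

In particular $K_c=O_p(L_o+\tau)$. Hence (7), (13) and the definition of the oracle give (15). Finally,
$$K_o\le L_o+O_p(R)\le L_c+O_p(R)\le2K_c+O_p(R),$$
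which is the lower bound in (14). ∎

Under (12) we have $R=o_p(L_o)$, and $\lambda_o$ is admissible with probability tending to one. This gives the precise form of (1).

**Corollary 2.1** *Suppose (11) and (12) hold. For every $\delta>0$, with probability tending to one,*
$$\frac12-\delta\le\frac{K_c}{K_o}\le1,\qquad1\le\frac{L_c}{L_o}\le2\,\frac{K_c}{K_o}+\delta .$$

Under (11) we have $K_o\ge p^*$ with probability tending to one. By (13), condition (12) then follows from $p^*/\tau\to\infty$. When $n\ge1.1p$, say, this only requires $p^*/\sqrt p\to\infty$. Some condition of this kind is needed. If $\beta=0$, then $K_o=L_o=0$, whereas $K_c>0$ with probability tending to $1-\gamma$.

### 2.3 The case where the oracle misses active variables

We now drop (11). Define the omitted signal $B$ and its weighted version $D$ by
$$B=\|(I-P_{A_o})X\beta\|^2/\sigma^2,\qquad D=B\{1+\log_+(p/L_o)\}.$$
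Then $B\le L_o$, and $B=0$ when no active variable is missed.

**Theorem 2.2** *Suppose (12) holds, and let*
$$G=\left(\sqrt D+\sqrt{2L_o+D}\right)^2 .$$
*Then*
$$L_o\le L_c\le\{2+o_p(1)\}K_c\le\{1+o_p(1)\}G. \tag{17}$$
*If in addition $D/L_o\to0$ in probability, the conclusion of Corollary 2.1 holds.*

**Proof.** The first two inequalities follow from the definition of the oracle, (7) and (12).

For the third, put $H(x)=x\{1+\log_+(p/x)\}$ and $H(0)=0$. The function $H$ is increasing, $H(x)/x$ is non-increasing, and $\binom pk\le e^{H(k)}$. A union bound shows that, except with probability at most $2(p+1)/p^2$,
$$|\langle g_A,\xi\rangle|\le\|g_A\|\{2H(|A|)+4\log p\}^{1/2}\quad\text{for all }A.$$

Let $N=\max(K_o,L_o)$. By (5) and (12), $S_o=K_o+o_p(N)$. If $\lambda_o>0$, apply (5) on either side of $\lambda_o$ and use the continuity of $S_\lambda$ and $L_\lambda$. This gives $|A_\pm|\le\{1+o_p(1)\}N$, and so
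$$H(|A_\pm|)\le\{1+o_p(1)\}N\,H(L_o)/L_o .$$
Since $\|g_{A_\pm}\|^2\le B\le D$ and $\log p=o_p(N)$, Lemma 2.3 yields, for any value of $\lambda_o$,
$$-D-\{1+o_p(1)\}\sqrt{2DN}\le S_o-L_o\le\{1+o_p(1)\}\sqrt{2DN}. \tag{18}$$

The positive solution of $x=L_o+\sqrt{2Dx}$ is $x=G/2$. If $K_o>L_o$, the upper bound in (18) therefore gives
$$2K_o\le\{1+o_p(1)\}G. \tag{19}$$
If $K_o\le L_o$, then (19) holds because $G\ge2L_o$. When $\lambda_o$ is admissible we have $K_c\le K_o$, and (17) follows.

Suppose $\lambda_o$ is not admissible. Then $L_o-2S_o-\Delta>0$, so $N=L_o$ outside an event of vanishing probability. By (9), $L_d\le4(L_o-S_o)-2\Delta$. Using $K_o\ge0$ and the lower bound in (18), we get
$$L_d\le4\min\{L_o,\ D+\sqrt{2DL_o}\}+o_p(G).$$
The first term on the right is at most $G$. Indeed, if $D\ge L_o/4$, then $G\ge4L_o$. If $D<L_o/4$, then $D+\sqrt{2DL_o}\le L_o$, so
$$4(D+\sqrt{2DL_o})\le2L_o+2D+2\sqrt{2DL_o}\le G .$$
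Now (8) completes the proof of (17).

If $D/L_o\to0$, then $G/L_o\to2$. By (18) and (19), both $S_o/L_o$ and $K_o/L_o$ tend to $1$. By (2), $\lambda_o$ is then admissible with probability tending to one, and the last assertion follows from (17). ∎

### 2.4 Sharpness of the bounds

Part (a) of the next theorem shows that the constants $1/2$ and $2$ in (1) cannot be improved. Part (b) does the same for (16). Part (c) shows that (17) is sharp at every positive level of omitted signal.

**Theorem 2.3** *Let $n=2p$ and $\delta>0$. Each of the following occurs for some sequence of models that satisfies (12) and has columns of equal length.*

*(a) For any given $c\in(1,2)$: the design is orthogonal, (11) holds, and $K_c/K_o\to c/2$ and $L_c/L_o\to c$ in probability.*

*(b) Condition (11) holds and, with probability tending to one, $K_d\ge(2-\delta)K_o$ and $L_d\ge(4-\delta)L_o$.*

*(c) For any given $c>0$: with probability tending to one, $|D/L_o-c|\le\delta$ and $L_c\ge(1-\delta)G$.*

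**Proof.** Take $\sigma=1$. For $Z\sim N(0,1)$ write $\bar\Phi(t)=P(Z>t)$ and $\psi(t)=E(Z-t)_+$. Then $\psi'=-\bar\Phi$ and
$$E(Z-t)_+^2=\bar\Phi(t)-t\psi(t)>0 .$$
As $t\to\infty$, we have $t\psi(t)\sim\bar\Phi(t)$ and $\log\bar\Phi(t)\sim-t^2/2$.

In each example below, $(K_\lambda,L_\lambda,Q_\lambda)/p$ converges in probability, uniformly on bounded sets of $\lambda$, to continuous limits $(k,\ \ell,\ 1-2k+\ell)$. The function $\ell$ is positive, and the third limit increases strictly from $0$ to $\infty$. Since $\rho/p\to1$, this has three consequences.

* The value $\lambda_d$ converges to the unique root $\bar\lambda_d$ of $\ell=2k$.
* The value $\lambda_o$ stays in a fixed bounded set with probability tending to one, because $Q_o\le4\|\xi\|^2$. Hence $L_o/p\to\min\ell>0$, and (12) holds.
* If $k$ is strictly decreasing, then $\lambda_c\to\bar\lambda_d$ as well.

*Part (a).* Let $X^TX=I$. For $\omega\in(0,1)$, let $\lfloor\omega p\rfloor$ coefficients equal $p$ and the others zero. Condition (11) holds because $L_o=O_p(p)$. The lasso is soft thresholding, and the uniform law of large numbers gives
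$$k=\omega+2(1-\omega)\bar\Phi(\lambda),\qquad\ell=\omega(1+\lambda^2)+2(1-\omega)\{\bar\Phi(\lambda)-\lambda\psi(\lambda)\}.$$
The limit of $Q_\lambda/p$ is $\omega\lambda^2+(1-\omega)E\min(Z^2,\lambda^2)=1-2k+\ell$. The minimizer $\bar\lambda_o$ of $\ell$ and the root $\bar\lambda_d$ are the unique solutions of
$$\omega\bar\lambda_o=2(1-\omega)\psi(\bar\lambda_o),\qquad\omega(\bar\lambda_d^2-1)=2(1-\omega)\{\bar\Phi(\bar\lambda_d)+\bar\lambda_d\psi(\bar\lambda_d)\}. \tag{20}$$
Here $k$ is strictly decreasing and $\ell(\bar\lambda_o)=k(\bar\lambda_o)$. Thus $L_c/L_o\to c(\omega)$ and $K_c/K_o\to c(\omega)/2$, where $c(\omega)=\ell(\bar\lambda_d)/\ell(\bar\lambda_o)$ is continuous in $\omega$.

As $\omega\to0$, (20) gives $\bar\lambda_o^2\sim\bar\lambda_d^2\sim2\log(1/\omega)$, together with $\ell(\bar\lambda_o)\sim\omega\bar\lambda_o^2$ and $\ell(\bar\lambda_d)\sim\omega\bar\lambda_d^2$. Hence $c(\omega)\to1$. As $\omega\to1$, we have $\bar\lambda_o\to0$ and $\bar\lambda_d\to1$, so $c(\omega)\to2$. This proves (a).

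*A family of designs for (b) and (c).* Fix $M,\zeta>0$, $a\ge0$ and $\theta\ge1$, and put $m=p-2$. Take vectors $w_1,\dots,w_m$ with Gram matrix $I+M\mathbf 1\mathbf 1^T/m$. Take $e_0$ and $e_1$ orthogonal to these vectors and to each other, with $\|e_0\|^2=1/(\zeta p)$. Let
$$x_j=\theta e_0+w_j\quad(j\le m),\qquad x_{p-1}=e_0+e_1,\qquad x_p=e_0-e_1,$$
where $\|e_1\|$ is chosen to make all column lengths equal.

Let $\beta_j=a$ for $j\le m$. Let $\beta_{p-1}=\beta_p=p/s_{\min}$, where $s_{\min}$ is the smallest singular value of $X$. Any $b$ with $\|X(b-\beta)\|<p$ then has positive last two coordinates. In particular, the oracle retains these two variables with probability tending to one.

Replace $|b_{p-1}|+|b_p|$ in the lasso penalty by its minorant $b_{p-1}+b_p$. The solution of the modified problem, computed next, has prediction error $O_p(p)$ on bounded sets of $\lambda$. It therefore equals the lasso solution with probability tending to one.

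The modified penalty is $\lambda\{c_0+\sum_{j\le m}(|b_j|-\theta b_j)\}$, where $c_0$ is the coefficient of $e_0$ in $Xb$, so the problem separates. The directions $e_0$ and $e_1$ contribute $\zeta\lambda^2+o_p(1)$ to each of $L_\lambda/p$ and $Q_\lambda/p$. For $j\le m$ we may write
$$\hat\beta_j=a+Z_j-\{1-(1+M)^{-1/2}\}\bar Z,$$
with independent standard normal $Z_j$. Let $\operatorname{soft}(x,\lambda)=\operatorname{sign}(x)(|x|-\lambda)_+$, and let $\bar b$ be the mean of $b_1,\dots,b_m$. The optimality conditions are
$$b_j=\operatorname{soft}(Z_j+\lambda-t_p,\lambda),\qquad t_p+a+(\theta-1)\lambda=M(\bar b-a)+O(|\bar Z|).$$
Since $\bar b$ is non-increasing in $t_p$, the uniform law of large numbers shows that $t_p$ converges, locally uniformly in $\lambda$, to the unique root $t$ of
$$t+a+(\theta-1)\lambda=M\{\psi(t)-\psi(2\lambda-t)-a\}. \tag{21}$$
With $U=\operatorname{soft}(Z+\lambda-t,\lambda)$, the limits are
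$$k=\bar\Phi(t)+\bar\Phi(2\lambda-t),\qquad\ell=E(U-a)^2+M(EU-a)^2+\zeta\lambda^2 .$$
Since $E(ZU)=k$, the limit of $Q_\lambda/p$ is $1-2k+\ell$. It is $\zeta\lambda^2$ plus a limit of residual sums of squares that are non-decreasing in $\lambda$, so it increases strictly to $\infty$.

Suppose $\lambda\to\infty$ while $t$ and $\nu=(\theta-1)\lambda$ stay bounded. The negative part of $U$ then becomes negligible, and (21) gives
$$k=\bar\Phi(t)+o(1),\qquad\ell-\zeta\lambda^2=\bar\Phi(t)-a\{t+\psi(t)\}+\nu\{\psi(t)-a\}+o(1). \tag{22}$$

*Part (b).* Take $a=0$, so that (11) holds. Let $\theta=1+\eta$, $\zeta=\eta^3$ and $\lambda=\nu/\eta$. Let $t(\nu)$ solve $t+\nu=M\psi(t)$, and note that it decreases in $\nu$.

The root of (21) is at most $t(\nu)$, so $2\lambda-t\to\infty$ as $\eta\to0$. Hence, uniformly for $\nu$ in compact subsets of $(0,\infty)$,
$$t\to t(\nu),\qquad k\to\bar\Phi(t(\nu)),\qquad\ell\to\bar\Phi(t(\nu))+\nu\psi(t(\nu)).$$

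Define $t_0$ and $t_1$ by $t_0=M\psi(t_0)$ and $2t_1=M\psi(t_1)$. Then $t(0)=t_0$ and $t(t_1)=t_1$. The limit of $\ell-2k$ is negative at $\nu=t_1$ and positive for large $\nu$. So for small $\eta$, the value $\eta\bar\lambda_d$ lies between $t_1$ and a fixed constant, and
$$k(\bar\lambda_d)\ge\bar\Phi(t_1)-o(1).$$
Taking $\nu$ small shows that $\min\ell\le\bar\Phi(t_0)+o(1)$.

By (13), $K_d/K_o\to k(\bar\lambda_d)/\min\ell$, and $L_d/L_o$ converges to twice this value. As $M\to\infty$, we have $t_0^2\sim t_1^2\sim2\log M$, and
$$\bar\Phi(t_1)/\bar\Phi(t_0)\sim\frac{t_1\psi(t_1)}{t_0\psi(t_0)}=\frac{2t_1^2}{t_0^2}\to2 .$$
Choosing $M$ large and then $\eta$ small proves (b).

*Part (c).* Choose $\alpha\in(0,1)$ with $\alpha^2/\{2(1-\alpha)\}=c$. For a large constant $T$, take
$$\theta=1,\qquad a=\alpha\psi(T),\qquad M=\frac{T+a}{\psi(T)-a}.$$
By (21), $t<T$ for all $\lambda$, and $t\to T$ as $\lambda\to\infty$. Implicit differentiation gives
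$$\frac{dt}{d\lambda}=\frac{2M\bar\Phi(2\lambda-t)}{1+Mk}\in(0,2).$$
Both $t$ and $2\lambda-t$ therefore increase, so $k$ decreases strictly to $\bar\Phi(T)$. It follows that
$$L_c/p\to2k(\bar\lambda_d)>2\bar\Phi(T). \tag{23}$$
By (22), we can choose $\zeta$ so small that $\min\ell<\bar\Phi(T)-aT$.

With probability tending to one, $A_o$ contains the last two variables and $m_1\ge m\bar\Phi(T)$ of the others. Give each of these $m_1$ variables the coefficient $am/m_1$, and give the last two their true coefficients. The coefficient errors sum to zero, so
$$B\le a^2m^2/m_1-a^2m\le pa^2/\bar\Phi(T).$$
Also $D\le H(B)$, because $B\le L_o$. Consequently, with probability tending to one,
$$\frac{L_o}{p\bar\Phi(T)}\le1-\alpha+\epsilon_T,\qquad\frac D{p\bar\Phi(T)}\le\frac{\alpha^2}2+\epsilon_T, \tag{24}$$
where $\epsilon_T\to0$ as $T\to\infty$.

The function $G$ is continuous, homogeneous of degree one and strictly increasing in each of $L_o$ and $D$. It equals $2$ at $(L_o,D)=(1-\alpha,\alpha^2/2)$. Thus (23) and (24) give $L_c\ge(1-\delta)G$ for large $T$. Moreover, by (17) and (23), both ratios in (24) must be arbitrarily close to their upper bounds when $T$ is large. This gives $|D/L_o-c|\le\delta$. ∎

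We close this section with an informal numerical comparison. In part (a), the limiting proportions of inactive variables selected by the oracle and by the CMC are $2\bar\Phi(\bar\lambda_o)$ and $2\bar\Phi(\bar\lambda_d)$. The first equation in (20) is the known equation for the minimax soft threshold [Donoho, Maleki and Montanari (2011)]. Table 1 sets these limits, for $\omega=p^*/p$, beside the rates that Tsao (2019) reports for cross-validation (CV) and the CMC under his Model 2.

**Table 1:** False active rates: limits from (20) and simulated values from Tsao (2019)

| $(p^*,p,n)$ | Oracle, limit | CV, simulated | CMC, limit | CMC, simulated |
|---|---|---|---|---|
| (10, 1000, 1100) | 0.05 | 0.05 | 0.02 | 0.02 |
| (10, 500, 550) | 0.09 | 0.09 | 0.04 | 0.03 |
| (50, 1000, 1100) | 0.16 | 0.16 | 0.07 | 0.08 |
| (50, 500, 550) | 0.25 | 0.26 | 0.11 | 0.10 |
| (10, 100, 110) | 0.25 | 0.28 | 0.11 | 0.03 |
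| (50, 100, 110) | 0.66 | 0.66 | 0.24 | 0.33 |

1. The first four rows agree closely. Our theorems do not imply this agreement, since the simulated designs are not orthogonal, CV is not the oracle, and $\tau$ is not small at these sample sizes.
2. The CMC rates agree poorly in the last two rows, where $\hat\sigma^2$ has only nine degrees of freedom. Tsao's Model 1 uses a larger $\gamma$ and mostly gives lower CMC rates. In Theorem 2.1 the effect of $\gamma$ is part of the remainder.

## 3 Concluding remarks

The factor of two has a simple explanation. Under (11) and (12), the oracle stops where the prediction error is about $\sigma^2$ per selected variable. By (2) and (5), the confidence ellipsoid accepts a lasso fit as long as its error is at most about $2\sigma^2$ per selected variable. No fit on the path has a smaller error than the oracle, so no accepted fit can have much fewer than half as many variables.

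This has two practical consequences. First, suppose (11) and (12) hold and the oracle has more than $(2+\delta)p^*$ variables for some fixed $\delta>0$. Then, with probability tending to one, the lasso with the CMC includes inactive variables, whatever the fixed level $\gamma$. Second, (7) needs no condition on $\beta$. Up to its remainder, twice the size of the CMC model is an observable upper bound for $L_c$.

Our results concern the in-sample error of the lasso fit itself, with normal errors and $n>p+1$, and they use the oracle as the benchmark. We have not proved corresponding statements for cross-validation, for the least squares refit, or for the screening step that Tsao (2019) suggests when $n\le p$.
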